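# Backplay Without a Clock: 'Eile mit Weile'

Claude

*Autonomous unpublished manuscript*

## Abstract

Backplay trains an agent by starting its episodes ever earlier along a demonstration. The analysis of its exponential gain uses two devices at once: episodes begin near solved states, and unsuccessful episodes are cut short. We ask what the starting states achieve alone. In the tabular model behind that analysis, the answer is a logarithm. If episodes are never interrupted, no adaptive curriculum on an $n$-state chain saves more than a factor $(1+o(1))\ln n$, and Backplay attains this on a corridor. On a planar graph of maximum degree $\Delta$, the saving is at most $\ln(\Delta R)+18$, where $R$ is the effective resistance between start and goal. When the inner faces have bounded size, we prove a converse that holds for every demonstration. In particular, the speedup across an open $k\times k$ grid is $\Theta(\ln\ln k)$, and the best demonstration beats the worst by only a constant factor.

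## 1 Introduction

A resettable simulator lets a trainer decide where an episode begins and when it is abandoned. Reverse curricula are usually explained through the first decision: an agent placed near states it has mastered soon finds a learning signal. Resnick et al. (2018) formalize this for Backplay. They let a Markov chain explore, merge solved states into the goal, and obtain a gain exponential in the diameter $M$ of the environment. Their argument also stops every trial after at most $M$ steps.

How much of the gain survives if this clock is removed? An episode that starts beside the solved states usually ends at once, but occasionally it wanders far. Such an episode is expensive, but it also solves many states. The question is how these two effects balance.

We obtain three results:

1. On every chain with $n$ states, choosing the starts saves at most a factor $(1+o(1))\ln n$, and the constant is sharp. Larger gains must be paid for in interrupted episodes.
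2. On planar graphs of bounded degree, $n$ can be replaced by the effective resistance. This fails without planarity.
3. If the inner faces are also bounded, we find the optimal expected number of steps spent at a state before it is solved, up to a factor $1+o(1)$. Every curriculum that starts near the solved set attains it.

The second result rests on a uniform intersection estimate. On any planar graph, two independent walks killed on a connected set cross paths with probability at most $21(\Delta g)^{1/4}$, where $g$ is the Green function between their starting points.

## 2 Related Work

The closest work is Resnick et al. (2018), whose model of a growing absorbing set we adopt. Salimans & Chen (2018) introduced a similar method independently, and Florensa et al. (2017) generate starts by walking out from the goal. Resnick et al. analyze particular strategies under a Markov approximation of the distance to the goal. We need no such approximation, and our lower bounds cover every adaptive choice of starts. The theory of restart distributions (Kakade & Langford, 2002; Li, 2026) studies a different obstacle, namely learning within a restricted policy class.

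Time limits are known to matter in practice (Pardo et al., 2018). Tao et al. (2024) find that adapting them improves a reverse curriculum. Zhou et al. (2026) show numerically that interrupting episodes accelerates Q-learning from a fixed start. We are not aware of an earlier bound on what a curriculum can achieve without interruptions.

In probability, our process is Wilson's algorithm (Wilson, 1996) with the loops kept. When the loops are erased, the order of the starts does not affect the total running time. Its mean is $\sum_w\deg(w)R_w$, where $R_w$ is the resistance from $w$ to the root. We show that when the loops are kept, on planar graphs with bounded degrees and faces, the best order divides each term by about $\ln R_w$. Lyons et al. (2003) show that a walk hits an independent trace and its loop erasure with comparable probabilities. Here it also matters where the hit occurs.

Our tools have classical sources. Integrating a maximal inequality to get a logarithm is the idea behind Doob's $L\log L$ inequality. The function $\varphi$ in Theorem 3.1 is the value function of Todorov (2006). The intersection estimate uses the length–area method in the square tiling of Brooks et al. (1940). It is a quantitative relative of the convergence theorem of Benjamini & Schramm (1996); see also Hutchcroft & Peres (2015), and Benjamini et al. (2012) for qualitative results on planar intersections.

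## 3 Backplay Without a Clock

An exploration policy induces a Markov chain on a set $V$ of $n$ states. There is an initial state $s_0$ and a goal $s_*\ne s_0$, which is reachable from every state. Write $\tau_K$ for the hitting time of a set $K$. Training maintains a set $K$ of *solved* states, initially $\{s_*\}$.

**Assumption 3.1 (exploration).** An episode starts at an unsolved state and follows the chain. It is *completed* when it hits $K$, unless the trainer *interrupts* it earlier, after at least one step.

**Assumption 3.2 (learning).** All states visited by a completed episode become solved. An interrupted episode leaves $K$ unchanged.

A *curriculum* chooses the starts and interruptions, using the whole past and any extra randomness. It is *clock-free* if it never interrupts. Unless stated otherwise, training ends when $s_0$ is solved. The *cost* $C$ is the expected total number of steps.

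**Standard** training starts at $s_0$. Without a clock it costs $H=\mathbb E_{s_0}\tau_{s_*}$, and we call $H/C$ the *speedup* of a curriculum.

**Backplay** with window $m$ is given a demonstration, that is, a walk $d_0=s_0,\dots,d_L=s_*$. It finds the largest $l$ with $d_l\notin K$ and starts at any unsolved $d_j$ with $l-m<j\le l$. On a graph, we call a curriculum *$m$-local* if every start is within distance $m$ of $K$. Backplay with window $m$ is $m$-local for every demonstration.

### 3.1 Quantitative Analysis

We begin with arbitrary chains. For $n\ge3$, put
$$\Lambda_n=\frac{\ln(n\ln n)}{1-1/\ln n}=(1+o(1))\ln n .$$

**Theorem 3.1.**

*(a) Every clock-free curriculum has speedup at most $\Lambda_n$.*

*(b) Suppose a curriculum has finite cost $C$ and interrupts $B$ episodes in expectation. Then Standard training with time limit $\lfloor2\Lambda_nC\rfloor$ costs at most $10\Lambda_n e^{2\Lambda_nB}C$.*

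*Proof.* Fix $T>0$, and let $\varphi(x)=-T\ln\mathbb E_xe^{-\tau_{s_*}/T}$ and $\varphi_0=\varphi(s_0)$. We first show that
$$\varphi_0\le\Lambda_n(C+TB).\tag{1}$$

Condition on the past at the beginning of an episode, and put $a=\max_K\varphi$. Let $\Gamma$ be the amount by which the episode increases this maximum. Define its *price* $\pi$ to be its length if it is completed, and $T$ otherwise.

Fix $u>0$. Suppose the episode reaches a state $z$ with $\varphi(z)\ge a+u$, and condition on the past at the first such time. Let $\xi$ be the further time needed to hit $K$, imagining that the chain continues after any interruption. The strong Markov property gives $e^{-\varphi(z)/T}\ge e^{-a/T}\,\mathbb Ee^{-\xi/T}$. So, with $\mathcal C$ the event of completion,
$$1\ge\mathbb Ee^{(u-\xi)/T}\ge\mathbb E\Big[\Big(1+\frac{u-\xi}{T}\Big)\mathbf 1_{\mathcal C}\Big].$$
Rearranging gives $u\,\mathbb P(\mathcal C)\le\mathbb E[\xi\mathbf 1_{\mathcal C}]+T\,\mathbb P(\mathcal C^c)\le\mathbb E\pi$. Removing the second conditioning, we get $\mathbb P(\Gamma\ge u)\le\mathbb E\pi/u$.

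Now integrate over $u$. With $\eta=\varphi_0/(n\ln n)$,
$$\mathbb E\min(\Gamma,\varphi_0)\le\eta\,\mathbb P(\mathcal C)+\ln(n\ln n)\,\mathbb E\pi .$$
Over the whole of training, the terms $\min(\Gamma,\varphi_0)$ sum to at least $\varphi_0$. Fewer than $n$ episodes are completed, and the expected total price is at most $C+TB$. Hence $\varphi_0\le n\eta+\ln(n\ln n)(C+TB)$, which is (1).

For (a), take $B=0$ and let $T\to\infty$, so that $\varphi_0\to H$.

For (b), take $T=C/(B+1/\Lambda_n)$. Then (1) gives $\mathbb E_{s_0}e^{-\tau_{s_*}/T}\ge e^{-2\Lambda_nB-1}$, and therefore
$$\mathbb P_{s_0}(\tau_{s_*}\le2\Lambda_nC)\ge e^{-2\Lambda_nB-1}-e^{-2\Lambda_nB-2}\ge\tfrac15e^{-2\Lambda_nB}.$$
Repeating independent trials until one succeeds proves the claim. ∎

For the rest of this section, the chain is simple random walk on a finite connected graph $G=(V,E)$, and all curricula are clock-free. The solved set is then always connected. We allow training to run until any prescribed set of states is solved, and write $N_w$ for the total number of steps taken from $w$.

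Let $g_K(x,w)$ be the expected number of visits to $w$ before $\tau_K$, starting from $x$, divided by $\deg(w)$. This Green function is symmetric, and $g_K(w,w)$ is the effective resistance $R(w,K)$. Put $g=g_{\{s_*\}}$ and $R_w=R(w,\{s_*\})$, so that $H=\sum_w\deg(w)g(s_0,w)$. The energy of a function is $\mathcal E(f)=\sum_e|\nabla f(e)|^2$.

We use the following standard facts about $f=g_K(\cdot,w)$ for $w\notin K$ (see Lyons & Peres, 2016, Chapter 2).

* **(G1)** We have $f(x)=\mathbb P_x(\tau_w<\tau_K)R(w,K)$. For $v\notin K$, we have $\sum_{u\sim v}(f(v)-f(u))=\mathbf 1_{v=w}$.
* **(G2)** If $K\subseteq K'$ and $Y$ is a walk from $y$, then $g_K(y,w)-g_{K'}(y,w)=\mathbb Ef(Y_{\tau_{K'}})$.
* **(G3)** We have $|\nabla f|\le1$. Clipping $f$ to an interval of length $\lambda$ gives a function of energy at most $\lambda$.

To see (G3), sum (G1) over $\{f>s\}$ for $0\le s<f(w)$. This shows that $|\nabla f|$ sums to $1$ over the edges leaving that set. Integrating over $s$ gives $\mathcal E(\tilde f)\le\sum_e|\nabla f||\nabla\tilde f|\le\lambda$ for the clipped function $\tilde f$.

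Planarity enters through two lemmas, proved in the Appendix. The first uses bounded degrees, and the second uses bounded faces.

**Lemma 3.1 (intersection).** *Let $G$ be planar with degrees at most $\Delta$, let $K$ be nonempty and connected, and let $y,z\notin K$. Run independent walks from $y$ and $z$ until they hit $K$. The probability that some vertex outside $K$ is visited by both is at most $21\,(\Delta g_K(z,y))^{1/4}$.*

Say that $G$ has *$b$-bounded faces* if it has a planar embedding in which every face, with at most one exception, has a boundary walk of length at most $b$.

**Lemma 3.2 (blocking).** *Let $G$ have $b$-bounded faces, let $K\subseteq K'$ be nonempty connected sets, and let $w\notin K$. Then*
$$R(w,K)-R(w,K')\ge\max_{z\in K'}g_K(z,w)-b .$$

**Theorem 3.2.** *Let $G$ be planar with degrees at most $\Delta$. If a clock-free curriculum is run until $y\neq s_*$ is solved, then for every $w$,*
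$$\mathbb EN_w\ge\frac{\deg(w)\,g(y,w)}{\ln(\Delta R_y)+18}.$$
*In particular, every clock-free curriculum has speedup at most $\ln(\Delta R_{s_0})+18$.*

*Proof.* Consider an episode $X$ that starts at $x$ while $y\notin K$. Let $A$ be the set of states it visits before $\tau_K$. Put
$$h=g_K(\cdot,w),\qquad h_0=h(y),\qquad D=g_K(y,w)-g_{K\cup A}(y,w)\in[0,h_0].$$
We claim that
$$\mathbb ED\le(\ln(\Delta R_y)+18)\,h(x).\tag{2}$$
The episode takes $\deg(w)h(x)$ steps from $w$ on average, and the drops $D$ sum to $g(y,w)$ over training. So (2) proves the first assertion. Taking $y=s_0$ and summing over $w$ proves the second.

To prove (2), we may assume $h_0>0$. Let $\iota(z)$ be the intersection probability in Lemma 3.1. Along a walk stopped on $K$, the function $h$ is a nonnegative supermartingale, so $\mathbb P_z(\tau_y<\tau_K)\le h(z)/h_0$. By (G1), $g_K(z,y)\le R_yh(z)/h_0$. Hence
$$\iota(z)\le\psi(h(z)/h_0),\qquad\text{where }\psi(s)=\min\{1,\,21(\Delta R_ys)^{1/4}\}.$$

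For $u>0$, let $\rho_u$ be the first time that $h(X)\ge u$. Since $\psi(s)/s$ is nonincreasing, optional stopping gives
$$\mathbb E[\iota(X_{\rho_u});\rho_u<\tau_K]\le\frac{\psi(u/h_0)}{u}\,\mathbb E[h(X_{\rho_u});\rho_u<\tau_K]\le\frac{\psi(u/h_0)}{u}\,h(x).\tag{3}$$

The event $\{\rho_{h_0}<\tau_K\}$ has probability at most $h(x)/h_0$, so it contributes at most $h(x)$ to $\mathbb ED$. Outside this event, $h<h_0$ on $A$. If $Y$ is an independent walk from $y$, then (G2) gives
$$D=\int_0^{h_0}\mathbb P\big(h(Y_{\tau_{K\cup A}})\ge u\,\big|\,X\big)\,du .$$
The event in the integrand forces $\rho_u<\tau_K$. It also forces $Y$, before hitting $K$, to meet the part of $X$ from time $\rho_u$ onward. By the strong Markov property and (3),
$$\mathbb ED\le h(x)\Big(1+\int_0^1\frac{\psi(s)}s\,ds\Big)=h(x)\big(5+4\ln21+\ln(\Delta R_y)\big).$$
Here we used $\Delta R_y\ge1$. Since $5+4\ln21<18$, this proves (2). ∎

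The next theorem shows that a logarithm really is saved, and that no care is needed to save it.

**Theorem 3.3.** *Let $G$ have $b$-bounded faces. Every $b$-local clock-free curriculum satisfies, for all $w$ and all $r>b$,*
$$\mathbb EN_w\le\deg(w)\left(r+\frac{R_w}{\ln\frac{r+1}{b+1}}\right).$$

*Proof.* At most one episode takes steps from $w$, because $w$ is solved afterwards. Given that an episode reaches $w\notin K$, it takes $\deg(w)R(w,K)$ such steps on average. So the episodes that begin with $R(w,K)\le r$ contribute at most $\deg(w)r$ in total.

Now consider an episode that starts at $x$ with $R(w,K)>r$. Put $f=g_K(\cdot,w)$, and let $f_{\max}$ be the largest value of $f$ during the episode. Locality and (G3) give $f(x)\le b$.

For $b\le u\le r$, stop the walk when it enters $K$ or $\{f\ge u\}$. The latter set contains $w$, so $f$ is a martingale until then. By (G3), its stopped value is at most $u+1$. Thus $\mathbb P(f_{\max}\ge u)\ge f(x)/(u+1)$. By Lemma 3.2, the expected decrease of $R(w,K)$ is at least
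$$\mathbb E(f_{\max}-b)^+\ge f(x)\ln\frac{r+1}{b+1}.$$
The episode takes $\deg(w)f(x)$ steps from $w$ on average, and the decreases sum to at most $R_w$. ∎

**Corollary 3.1.** *Fix $\Delta$ and $b$. Let $G$ have degrees at most $\Delta$ and $b$-bounded faces, and use any $b$-local clock-free curriculum.*

*(a) If training runs until $w$ is solved, then as $R_w\to\infty$,*
$$\mathbb EN_w=(1+o(1))\,\frac{\deg(w)R_w}{\ln R_w}.$$
*No clock-free curriculum improves this by more than a factor $1+o(1)$.*

*(b) Let $s_0,s_*$ be a pair with the largest expected hitting time, and let $R_{\max}$ be the largest resistance between two vertices. As $R_{\max}\to\infty$, the speedup lies between $(\frac12-o(1))\ln R_{\max}$ and $\ln R_{\max}+O(1)$.*

*Proof.* For (a), use Theorem 3.2 with $y=w$ and Theorem 3.3 with $r=R_w/\ln^2R_w$.

For (b), the commute time between $u$ and $v$ is $2|E|R(u,v)$ (Chandra et al., 1989), so $H\ge|E|R_{\max}$. Summing Theorem 3.3 over $w$ with $r=R_{\max}/\ln^2R_{\max}$ gives $C\le(2+o(1))|E|R_{\max}/\ln R_{\max}$. The upper bound on the speedup is Theorem 3.2. ∎

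### 3.2 Qualitative Analysis

The corridor shows where the logarithm comes from. Suppose $j$ states remain unsolved and an episode starts beside the solved set. Its mean length is $2j-1$, due mostly to rare excursions across the whole remaining corridor. It solves at least $i$ states with probability $1/i$, so it solves about $\ln j$ on average. The cost comes from the largest scale, while every scale contributes equally to the progress. In a planar graph the scales are those of the Green function, and Lemma 3.1 shows that only about $\ln(\Delta R)$ of them count.

The clock-free lower bounds apply to more learners than the model suggests. Suppose a learner follows the exploration policy at every state from which it has recorded no route to the goal, and is never reset away from such a state. Its excursions among those states are then episodes in our sense, and its other steps only add cost. This covers tabular $\varepsilon$-greedy Q-learning with zero initialization, reward only at the goal, uniform tie-breaking and any amount of replay.

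The results do not cover exploration bonuses, learning from step penalties, or generalization between states, all of which alter exploration before a reward is found. They concern the expected cost of finding a route, not the quality of that route.

There is no conflict with the exponential gain of Resnick et al. Their projected chain has $M+1$ states, so by Theorem 3.1(a) the gain falls to at most $(1+o(1))\ln M$ once trials are no longer truncated. By part (b), each expected interruption buys at most a further factor $n^{2+o(1)}$ over well-timed Standard training. On a graph, interrupting after a single step makes Backplay with window $1$ cost at most $\Delta L$, since each attempt succeeds with probability at least $1/\Delta$. Table 1 compares the regimes.

| Environment | Standard, no clock | Backplay, no clock, any demonstration | Backplay, one-step clock, shortest demonstration |
|---|---|---|---|
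| Corridor of length $k$ | $k^2$ | $(1+o(1))\,k^2/\ln k$ | $O(k)$ |
| Open $k\times k$ maze | $\Theta(k^2\ln k)$ | $\Theta(k^2\ln k/\ln\ln k)$ | $O(k)$ |

*Table 1: Expected training cost. The clock-free Backplay entries hold for any fixed window, and they also give the optimal cost over all clock-free curricula.*

## 4 Environments

We use three environments to settle the following questions:

* Is the leading constant in Theorems 3.1 and 3.2 sharp?
* How much does the demonstration matter in an open maze?
* Is planarity needed?

### 4.1 Corridor

Take the path $0,1,\dots,k$ with $s_0=0$ and $s_*=k$. Then $H=\sum_w\deg(w)R_w=k^2$, and there is only one face. Theorem 3.3 with $r=k/\ln^2k$ shows that Backplay with a fixed window costs at most $(1+o(1))k^2/\ln k$. **So the leading constant in Theorems 3.1(a) and 3.2 is sharp.**

The backward order matters here. The hitting time from $j$ has mean $k^2-j^2$. A curriculum that samples its starts uniformly from $\{0,\dots,k-1\}$ therefore spends at least $2k^2/3$ steps on average in its first episode.

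### 4.2 Maze

Take the $k\times k$ grid, with start and goal at opposite corners. The resistance between them is $\Theta(\ln k)$, and all resistances are $O(\ln k)$ (Levin & Peres, 2017, Chapter 9; Chandra et al., 1989). Symmetry and the commute time identity give $H=\Theta(k^2\ln k)$.

Theorem 3.2 bounds every clock-free speedup by $\ln\ln k+O(1)$. Theorem 3.3 with $r=\sqrt{\ln k}$ bounds the cost of Backplay with a fixed window by $O(k^2\ln k/\ln\ln k)$. **So the speedup is $\Theta(\ln\ln k)$, uniformly over all demonstrations.** A shortest path and a walk through every cell are equally good up to a constant factor.

Adding walls leaves Theorem 3.2 valid with $\Delta=4$, although large obstacles weaken Theorem 3.3.

### 4.3 Tube

**Proposition 4.1.** *There are graphs with $n\to\infty$ vertices, degrees at most $6$ and all resistances $O(\ln^2n)$, on which a clock-free curriculum has speedup $\Omega(\ln n)$.*

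On a planar graph with these parameters, the speedup would be $O(\ln\ln n)$.

*Proof.* Let $Q$ be the square torus with $a$ vertices. Let $D=\Theta(\ln a)$ be an integer upper bound on its resistances, and put $k=aD^2$. Take $G$ to be the Cartesian product of the path $\{0,\dots,k\}$ with $Q$, and place $s_*$ in layer $0$ and $s_0$ in layer $k$. Then $D=\Theta(\ln n)$, and the total degree is $\Sigma=O(ak)$. The layer of the walk performs a delayed simple random walk, so $H\ge k^2$.

Let $\mu_j$ be the uniform measure on layer $j$. The straight unit flow from $\mu_i$ to $\mu_j$ has energy $|i-j|/a$. By convexity, there is a unit flow inside layer $j$ from $\mu_j$ to any given vertex with energy at most $D$. By Thomson's principle, vertices in layers $i$ and $j$ are at resistance at most $2D+|i-j|/a=O(D^2)$. Also, $\mathbb E_x\tau_K\le\Sigma\,R(x,K)$ by (G1) and symmetry.

Put $m=\lceil\sqrt{aD}\,\rceil$, and let $l$ denote the highest layer that meets $K$. The curriculum has three phases:

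1. Start one episode in layer $m$.
2. While $l\le k-a$, start from $\mu=\mu_{l+m}$.
3. Start at $s_0$ if it is still unsolved.

The first and last phases each cost at most $\Sigma(2D+1)$.

In the middle phase, $K$ meets each of the layers $l-m+1,\dots,l$. Send a unit flow straight down from $\mu$, and drain $1/m$ of it into $K$ within each of these layers. Extending $g_K$ bilinearly to measures, Thomson's principle gives
$$g_K(\mu,\mu)\le\frac{2m}{a}+\frac Dm\le\frac{3m}a .$$
A walk from $\mu_j$ that ignores $K$ first enters layer $l+m$ at a uniform vertex. So $g_K(\mu_j,\mu)\le g_K(\mu,\mu)$ for every $j$. Degrees are constant on each layer, so each middle episode costs at most $3\Sigma m/a$.

By gambler's ruin, such an episode reaches layer $l+i$ with probability at least $m/i$, for $m\le i\le a$. It therefore raises $l$ by at least $m\ln(a/m)$ on average. The expected number of middle episodes is thus at most $k/(m\ln(a/m))$. Since $\ln(a/m)=\Theta(D)$, their total cost is $O(\Sigma D)$. Altogether $C=O(\Sigma D)=O(k^2/D)$. ∎

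## 5 Conclusion

We separated the two things a trainer does with a reset. In the tabular model, choosing where episodes begin saves at most the logarithm of the number of states. In planar mazes it saves at most the logarithm of the resistance. On planar graphs with bounded degrees and faces, Backplay attains this order for the hardest start and goal, with any demonstration. Its exponential gains require that episodes also be abandoned.

One open direction is to weaken the bounded-face hypothesis enough to cover large mazes with randomly placed walls. Another is to determine the distribution of the training time, since its mean can be dominated by rare episodes. A third is to find the right quantity to replace resistance on non-planar graphs.

## References

I. Benjamini, N. Curien and A. Georgakopoulos. The Liouville and the intersection properties are equivalent for planar graphs. arXiv:1203.4002, 2012.

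I. Benjamini and O. Schramm. Random walks and harmonic functions on infinite planar graphs using square tilings. *Ann. Probab.* 24, 1996.

R. L. Brooks, C. A. B. Smith, A. H. Stone and W. T. Tutte. The dissection of rectangles into squares. *Duke Math. J.* 7, 1940.

A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky and P. Tiwari. The electrical resistance of a graph captures its commute and cover times. *STOC*, 1989.

C. Florensa, D. Held, M. Wulfmeier, M. Zhang and P. Abbeel. Reverse curriculum generation for reinforcement learning. *CoRL*, 2017.

T. Hutchcroft and Y. Peres. Boundaries of planar graphs: a unified approach. arXiv:1508.03923, 2015.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.

G. Li. The sample complexity of policy learning with mu-resets. arXiv:2608.07772, 2026.

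R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

R. Lyons, Y. Peres and O. Schramm. Markov chain intersections and the loop-erased walk. *Ann. Inst. H. Poincaré Probab. Statist.* 39, 2003.

F. Pardo, A. Tavakoli, V. Levdik and P. Kormushev. Time limits in reinforcement learning. *ICML*, 2018.

C. Resnick, R. Raileanu, S. Kapoor, A. Peysakhovich, K. Cho and J. Bruna. Backplay: "Man muss immer umkehren". arXiv:1807.06919, 2018.

T. Salimans and R. Chen. Learning Montezuma's Revenge from a single demonstration. arXiv:1812.03381, 2018.

S. Tao, A. Shukla, T. Chan and H. Su. Reverse forward curriculum learning for extreme sample and demonstration efficiency in reinforcement learning. arXiv:2405.03379, 2024.

E. Todorov. Linearly-solvable Markov decision problems. *NIPS*, 2006.

D. B. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.

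J. Zhou, D. J. Schwab and V. Ngampruetikorn. Stochastic resetting accelerates reinforcement learning beyond random search. arXiv:2603.16842, 2026.

## A Appendix

Sections A.1–A.3 prove Lemma 3.1. We give the graph a circular coordinate, in which the walk from $y$ exits uniformly while the walk from $z$ barely moves. Section A.4 proves Lemma 3.2.

### A.1 Intersection: The Square Tiling

Let $f=g_K(\cdot,y)$, and let $U$ be the component of $G\setminus K$ containing $y$. We may assume $z\in U$, since otherwise the walks cannot meet. We have $f>0$ on $U$.

The set $V\setminus U$ is connected. Contract it to a single vertex $o$, deleting loops and keeping parallel edges. The result is a plane multigraph with $f(o)=0$, in which the vertices of $U$ keep their degrees.

Orient each edge $e$ from $e^-$ to $e^+$ so that its current $i(e)=f(e^-)-f(e^+)$ is nonnegative. By (G3), $i(e)\le1$. The net current out of a vertex is $1$ at $y$, is $-1$ at $o$, and is $0$ elsewhere. It therefore vanishes modulo $1$ at every vertex. By planar duality, there is a function $\theta$ from faces to $\mathbb T=\mathbb R/\mathbb Z$ with
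$$\theta(\text{right of }e)=\theta(\text{left of }e)+i(e).$$
Let $J_e$ be the closed arc of length $i(e)$ that starts at $\theta(\text{left of }e)$, and let $I_v=\bigcup_{e\ni v}J_e$. Call $t\in\mathbb T$ *generic* if it is not a value of $\theta$. We need three properties.

* **(T1)** Each $I_v$ is connected, and $I_u\cap I_v\ne\emptyset$ for adjacent $u$ and $v$.
* **(T2)** For generic $t$, the edges with $t\in J_e$ form a directed path $\gamma_t$ from $y$ to $o$.
* **(T3)** For $v\in U$, we have $|I_v|\le\sum_{e^-=v}i(e)\le\Delta f(v)$.

To check them, go clockwise around $v$, traversing $J_e$ forwards for outgoing edges and backwards for incoming ones. This traces a closed curve in $\mathbb T$ with image $I_v$. Adjacent vertices share the arc of their common edge, so (T1) follows.

The winding number of this curve is the net current out of $v$. Counting signed crossings of a generic $t$ shows that $e\mapsto\mathbf 1_{t\in J_e}$ is a unit flow from $y$ to $o$. Its support has no directed cycle, since $f$ strictly decreases along it. This gives (T2).

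Finally, if $t\in I_v$ is generic, then $\gamma_t$ passes through $v$ and leaves by an outgoing edge. This gives (T3).

### A.2 Intersection: Confinement

**Lemma A.1.** *Let $v\in U$, $t_0\in I_v$ and $0<W\le\frac12$. Put $r(u)=\max_{t\in I_u}\operatorname{dist}(t,t_0)$. The walk from $v$ visits $\{u\in U:r(u)\ge W\}$ before $o$ with probability at most $6\sqrt{\Delta f(v)}/W$.*

*Proof.* We may assume $\sqrt{\Delta f(v)}<W/6$. Define $\varepsilon$ by $\Delta\varepsilon=\frac13W\sqrt{\Delta f(v)}$. Then $\Delta\varepsilon\le W/4$ and $f(v)<\varepsilon$. Put
$$S=\{u\in U:f(u)\le\varepsilon\},\qquad Z=\{u\in S:r(u)\ge W\},\qquad E_S=\{e:e^-\in S\}.$$
By (G3), $\sum_{E_S}i(e)^2\le\varepsilon$.

Let $q(u)$ be the probability that the walk from $u$ reaches $Z$ before leaving $S$. Let $\chi=(1-r/W)^+$ on $S$, and set $q=\chi=0$ off $S$. We estimate $p=q(v)$ by bounding the energy of $\chi q$ from both sides.

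*Upper bound.* The function $q$ is harmonic on $S\setminus Z$, and $\chi^2q$ is supported there. Hence $\sum_e\nabla q\,\nabla(\chi^2q)=0$. Subtracting this sum from $\mathcal E(\chi q)$, edge by edge, leaves
$$\mathcal E(\chi q)=\sum_{e=uu'}q(u)q(u')\big(\chi(u)-\chi(u')\big)^2 .$$
Only edges with both ends in $S$ contribute. For these, (T1) gives $|r(u)-r(u')|\le\max(|I_u|,|I_{u'}|)$. By (T3) and Cauchy–Schwarz,
$$\mathcal E(\chi q)\le\frac{\Delta}{W^2}\sum_{u\in S}|I_u|^2\le\frac{\Delta^2}{W^2}\sum_{E_S}i(e)^2\le\frac{\Delta^2\varepsilon}{W^2}.\tag{4}$$

*Lower bound.* Assume $p>0$. By the maximum principle, the component of $\{q\ge p\}$ containing $v$ meets $Z$. By (T1), the union of the sets $I_u$ over this component is connected. It contains $t_0$ and a point at distance at least $W$ from $t_0$. So it contains an arc of length $W/4$ with endpoint $t_0$.

Take a generic $t$ in this arc, and a vertex $u$ of the component with $t\in I_u$. By (T3), $r(u)\le W/4+\Delta\varepsilon\le W/2$, so $(\chi q)(u)\ge p/2$. The path $\gamma_t$ runs from $u$ to $o$ through edges of $E_S$, and $(\chi q)(o)=0$. Thus
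$$\sum_{e\in E_S}\mathbf 1_{t\in J_e}\,|\nabla(\chi q)(e)|\ge p/2 .$$
Integrating over $t$, and then using Cauchy–Schwarz and (4), we get
$$\frac{pW}{8}\le\sum_{E_S}i(e)\,|\nabla(\chi q)(e)|\le\frac{\Delta\varepsilon}{W}.$$

Since $f$ is a nonnegative supermartingale along the stopped walk, the walk reaches $\{f>\varepsilon\}$ before $o$ with probability at most $f(v)/\varepsilon$. The probability in the lemma is therefore at most
$$\frac{f(v)}\varepsilon+\frac{8\Delta\varepsilon}{W^2}=\Big(3+\frac83\Big)\frac{\sqrt{\Delta f(v)}}{W}.\qquad∎$$

### A.3 Intersection: Proof of Lemma 3.1

Put $W=(\Delta f(z))^{1/4}$. We may assume $W<1/21$. Choose $t_0\in I_z$, define $r$ as in Lemma A.1, and let
$$\mathcal B=\{u\in U:\ r(u)<W,\ \Delta f(u)\le W^2/144\}.$$
By Lemma A.1 and the supermartingale bound for $f$, the walk from $z$ visits $U\setminus\mathcal B$ before $o$ with probability at most $6W+144W^2$.

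The walk from $y$ enters $o$ through a given edge $e$ with probability $g_K(y,e^-)=i(e)=|J_e|$. By (T2), the arcs of the edges into $o$ overlap only in null sets. Let $\mathcal A$ be the event that the arc of the entering edge lies within distance $2W$ of $t_0$. Then $\mathbb P_y(\mathcal A)\le4W$.

For $u\in\mathcal B$, apply Lemma A.1 at $u$ with any base point in $I_u$. With probability at least $1/2$, every vertex visited before $o$ has its arc within distance $W$ of that base point, and hence within $2W$ of $t_0$. So $\mathbb P_u(\mathcal A)\ge1/2$. By the strong Markov property, the walk from $y$ hits $\mathcal B$ before $o$ with probability at most $8W$.

If the two walks share a vertex of $U$, then the walk from $z$ visits $U\setminus\mathcal B$ or the walk from $y$ visits $\mathcal B$. This has probability at most $14W+144W^2\le21W$. ∎

### A.4 Blocking: Proof of Lemma 3.2

Put
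$$f=g_K(\cdot,w),\qquad f'=g_{K'}(\cdot,w),\qquad u=\max_{K'}f,\qquad d=f(w)-f'(w).$$
We must show that $\lambda=u-d$ is at most $b$. If $w\in K'$, then $\lambda=0$. So assume $w\notin K'$ and $\lambda>0$. Let $\tilde f$ be $f$ clipped to $[d,u]$, and let $\tilde f'=\min(f',\lambda)$. By (G3), both have energy at most $\lambda$.

The function $f-f'$ is harmonic off $K'$ and equals $d$ at $w$. By the minimum principle, there is a path $\mathcal P$ from $w$ to $K'$ along which $f-f'\le d$. At its last vertex, $f\le d$.

Fix $s\in(d,u)$ that is not a value of $f$. By the maximum principle, every component of $\{f>s\}$ contains $w$. By the minimum principle, every component of $\{f<s\}$ meets the connected set $K$. Both sets are therefore connected, so the edges between them form a simple cycle in the planar dual.

This cut contains two particular edges. Since $K'$ is connected, one cut edge has both ends in $K'$, and $\tilde f'$ vanishes there. Another cut edge lies on $\mathcal P$, and $\tilde f'\ge s-d$ at its upper end.

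One of the two arcs of the dual cycle between these edges avoids the exceptional face. Consecutive faces on that arc share an edge. Write $\operatorname{osc}_F$ for the maximum minus the minimum over the vertices of a face $F$. Then
$$s-d\le\sum_F\mathbf 1\{\min\nolimits_Ff<s<\max\nolimits_Ff\}\operatorname{osc}_F\tilde f',$$
where the sum runs over the non-exceptional faces. Integrating over $s\in(d,u)$ gives
$$\frac{\lambda^2}{2}\le\sum_F\operatorname{osc}_F\tilde f\cdot\operatorname{osc}_F\tilde f'.\tag{5}$$

The boundary of each such face is a closed walk of length at most $b$. So any function $\phi$ satisfies
$$(\operatorname{osc}_F\phi)^2\le\Big(\frac12\sum_{e\in\partial F}|\nabla\phi(e)|\Big)^2\le\frac b4\sum_{e\in\partial F}|\nabla\phi(e)|^2 .$$
Each edge occurs twice among all the boundary walks, so $\sum_F(\operatorname{osc}_F\phi)^2\le\frac b2\mathcal E(\phi)$. Applying Cauchy–Schwarz to (5) now gives $\lambda^2/2\le b\lambda/2$, that is, $\lambda\le b$. ∎
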